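# Steplengths cannot improve the worst-case exponent of spectral projection methods for nonlinear monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The spectral projection method for a monotone equation $F(x)=0$ picks a trial point on the ray $x_k-tF(x_k)$, $t\ge0$, and projects $x_k$ onto the resulting separating hyperplane. For Lipschitz $F$, a constant steplength reaches a residual of order $N^{-1/2}$ within $N$ iterations. We prove that no steplength rule improves this dimension-free worst-case rate by more than a power of $\ln N$, even if the rule knows $F$ completely. For each large $N$ we construct one cocoercive equation, of dimension polynomial in $N$, on which the lower bound holds for all choices of steplengths. The bound extends to every method that subtracts a nonnegative combination of residuals taken on the ray, provided its iterates stay within $N/2$ times their initial distance from the solution of the example. In $\ell^2$, one equation gives the bound for all bounded runs and all large $N$.

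*MSC:* 65H10; 47H05; 90C60

*Keywords:* Monotone equations; Spectral steplength; Projection method; Extragradient method; Lower complexity bound

## 1. Introduction

This paper concerns the equation
$$F(x)=0, \tag{1.1}$$
where $F$ is a Lipschitz continuous monotone map on $\mathbb R^n$ or on a real Hilbert space. We call $F$ *firmly nonexpansive* if $\langle F(x)-F(y),x-y\rangle\ge\|F(x)-F(y)\|^2$ for all $x,y$. Such a map is monotone and 1-Lipschitz. Its positive multiples are called cocoercive.

Zhang and Zhou [17] solved (1.1) by combining the spectral steplength of Barzilai and Borwein [2,10] with the hyperplane projection of Solodov and Svaiter [13]. The projection secures global convergence, and the steplength is meant to supply speed without a matrix. They proved convergence, and observed that the iteration count falls when longer steps are permitted. This raises the question of how much a good scalar steplength can gain.

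A constant steplength gives a residual of order $N^{-1/2}$ within $N$ iterations. Methods that keep the starting point as an anchor reach order $N^{-1}$ [5,11,16]. There is reason to hope that steplengths alone could narrow this gap. They accelerate gradient descent on smooth convex functions [1], and they give nearly linear convergence at some degenerate minimizers [4]. For biaffine saddle problems, Wu, Zheng, Cai and Luo [14] accelerate the extragradient method [9] by steplength schedules. Polyak-type rules for monotone equations are studied in [15].

The lower bounds known to us do not settle the question. Golowich, Pattathil, Daskalakis and Ozdaglar [7] prove a bound of order $N^{-1/2}$ for a class of methods with constant coefficients. In [14] the exponent $2/3$ is shown to be a barrier for schedules with equal trial and update steps. Ma and Chen [12] treat predetermined schedules for gradient descent. In these results the hard problem may depend on the steplengths. A spectral rule instead chooses its steplengths after seeing the problem, and such adaptivity is known to help gradient descent [18]. Moreover, the update step of a projection method can be much shorter or much longer than its trial step.

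We show that the exponent $1/2$ cannot be improved. For each large $N$ we construct a firmly nonexpansive $F$, in dimension polynomial in $N$, with $F(0)=0$ and a starting point of norm one. Every run of the projection method on this equation, with any trial steps and any relaxation factors in $[0,2]$, satisfies
$$\|F(x_k)\|\ge N^{-1/2}(\ln N)^{-651},\qquad 0\le k\le N .$$
The same holds for the extragradient method with two arbitrary nonnegative steplength sequences, as long as $\|x_k\|\le N/2$. No constraint set is used, and the equation is fixed before the steplengths are chosen.

The map is a direct sum of one linear block and many small nonlinear blocks, called chains. Fast progress on the linear block forces a certain pattern of long steps. For each such pattern, some chain is amplified by every one of these long steps, whatever happens between them. That chain becomes larger than a projection method allows. The use of polynomial multipliers for the linear block is standard (see [7,14]), and so is the use of a kink to penalize a long step (see [6]). The new point is that polynomially many chains suffice for all patterns.

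Section 2 describes the class of methods, and Section 3 constructs the equation. Section 4 proves the lower bound, and Section 5 discusses its scope.

## 2. Algorithm

The method of [17] uses the trial point $z_k=x_k-t_kF(x_k)$ with
$$t_k=\alpha_k\frac{\|s\|^2}{\langle F(x_k)-F(x_{k-1})+\bar r s,\;s\rangle},\qquad s=x_k-x_{k-1}\quad(k\ge1). \tag{2.1}$$
Here $\bar r>0$ is a fixed shift, and $\alpha_k\in(0,1]$ comes from a line search. It then sets
$$x_{k+1}=x_k-\beta_k\frac{\langle F(z_k),x_k-z_k\rangle_+}{\|F(z_k)\|^2}F(z_k) \tag{2.2}$$
with $\beta_k=1$, where $s_+=\max\{s,0\}$. By a *projection method* we mean (2.2) with arbitrary $t_k\ge0$ and $\beta_k\in[0,2]$. If $F(z_k)=0$, the quotient is taken to be zero. We study the following larger class.

**Algorithm 2.1.** *Step 0:* Start from $x_0$, with $k=0$.

*Step 1:* Select finitely many numbers $t\ge0$ and form the trial points $x_k-tF(x_k)$.

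*Step 2:* Select nonnegative weights with sum one. Let $\tilde F_k$ be the weighted mean of $F$ over the trial points, and let $t_k$ be the weighted mean of the numbers $t$.

*Step 3:* Select $b_k\ge0$ and put $x_{k+1}=x_k-b_k\tilde F_k$. Increase $k$ by one and return to Step 1.

A *run* is any sequence obtained in this way. For a function $\phi$ of $x$, we write $\phi_k=\phi(x_k)$, and $\tilde\phi_k$ for its weighted mean over the trial points. We also put
$$g_k=t_kb_k,\qquad w_k=g_k+b_k^2,\qquad T_k=\sum_{j<k}b_j,\qquad P_k(\lambda)=1-b_k\lambda+g_k\lambda^2 .$$
We regard $T_k$ as elapsed time. If $F$ is linear, then $x_{k+1}=P_k(F)x_k$.

**Remarks.** (i) The class contains all projection methods, the extragradient method, the Mann and Ishikawa [8] iterations, and the spectral residual iteration with nonnegative steps.

(ii) Let $F$ be monotone and $F(\bar x)=0$. Since $\langle F(z_k),z_k-\bar x\rangle\ge0$, expanding the square in (2.2) gives, as in [13],
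$$\|x_{k+1}-\bar x\|^2\le\|x_k-\bar x\|^2-\beta_k(2-\beta_k)\frac{\langle F(z_k),x_k-z_k\rangle_+^2}{\|F(z_k)\|^2}. \tag{2.3}$$

(iii) Suppose also that $F$ is 1-Lipschitz, $t_k=1/2$ and $\beta_k=1$. Then $\langle F(z_k),x_k-z_k\rangle\ge\|F(x_k)\|^2/4$ and $\|F(z_k)\|\le\frac32\|F(x_k)\|$. Summing (2.3) gives the standard bound
$$\min_{k<N}\|F(x_k)\|\le 6\|x_0-\bar x\|N^{-1/2}. \tag{2.4}$$

(iv) If $F$ is a direct sum, each component of a run is a run for the corresponding summand, with the same selections.

## 3. Test equations

From now on $N$ is sufficiently large, and $c,C$ denote positive absolute constants that may change between occurrences. Put
$$L=\ln N,\qquad Q=L^9,\qquad \varepsilon=N^{-1/2}L^{-650},\qquad \omega=N^{-12},\qquad \lambda(s)=s^2+\mathrm is,$$
and write $[s]_a=\min\{s_+,a\}$. For $0<s\le1$ and real $t$,
$$|\lambda(s)|^2\le2\operatorname{Re}\lambda(s),\qquad |1-t\lambda(s)|^2\ge\tfrac12 . \tag{3.1}$$
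Complex spaces are regarded as real Hilbert spaces.

**Problem 1 (the linear block).** On $L^2([1,2];\mathbb C)$ let $(Bf)(s)=\lambda(\varepsilon s)f(s)$. The starting point is $f_0\equiv1$.

The chains are indexed by a scale $\tau$. For each $j\ge1$ with $\sigma_j:=2^{7-j}>1/(2N)$, let $\tau_j=\sqrt{\sigma_j}/(\varepsilon L^2)$. Let $\mathcal T$ be the set of these numbers. Then $|\mathcal T|\le 2L$, and $Q^{70}\le\tau\le N$ for every $\tau\in\mathcal T$. For such $\tau$ put
$$M=1+\Big\lceil\frac{320L}{\ln\tau}\Big\rceil\le L,\qquad \nu=\frac1{Q^4\tau},\qquad \Delta=\frac\tau{Q^2}.$$

We next define a delay line. Let $\mathcal P$ be the space of real functions in $L^2(\mathbb R)$ whose Fourier transforms are supported in $[-1,1]$. Bernstein's inequality [3, Ch. 11] states that $\|y'\|_p\le\|y\|_p$ for $y\in\mathcal P$ and $p=2,\infty$.

Fix an even Schwartz function $\varphi\ne0$ whose Fourier transform is nonnegative and supported in $[-\frac12,\frac12]$. Then $\varphi>0$ on $[-3,3]$. The function
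$$e(\xi)=\int_\xi^\infty s\varphi(s)^2\,ds$$
is an even Schwartz function in $\mathcal P$, and
$$e\ge0,\qquad e'\le0\ \text{ on }[0,\infty),\qquad e\ge c\ \text{ and }\ e'\le-c\ \text{ on }[1,3]. \tag{3.2}$$

For $D\ge0$ let $\mathcal P_D$ be $\mathcal P$ with the inner product $\int\rho\,y\hat y$, where
$$\rho(\xi)=5-\arctan\xi-\arctan(\xi-D)\in[1,9].$$
Define $Ay=\nu y'-\nu^2y''$. Since $\rho'<0$ and $|\rho''|\le|\rho'|$, integration by parts gives
$$\langle Ay,y\rangle\ge\frac\nu4\int\Big(\frac1{1+\xi^2}+\frac1{1+(\xi-D)^2}\Big)y^2\,d\xi+\nu^2\int (y')^2\,d\xi .$$
Every $y\in\mathcal P$ equals its convolution with a fixed Schwartz function whose Fourier transform is one on $[-1,1]$. The Cauchy–Schwarz and Bernstein inequalities therefore give, uniformly in $D$,
$$\nu\,y(D)^2+\nu\langle e,y\rangle^2+\|Ay\|^2\le C\langle Ay,y\rangle . \tag{3.3}$$

**Problem 2 (a chain of scale $\tau$).** The unknowns are:

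- a clock $\zeta\in\mathbb C$;
- amplifiers $(q_i,d_i,r_i)\in\mathbb R^3$, for $1\le i\le M$;
- lines $y_i\in\mathcal P_{D_i}$, for $1\le i<M$.

Let $\kappa\in(0,1)$ be the absolute constant fixed in Lemma 3.1 below. Put $\mu_1=\omega^2$, $\mu_i=\nu$ for $i\ge2$, and
$$v_1=\kappa\omega^4/10,\qquad a_i=\tau^2v_i/2,\qquad \eta_i=a_i/Q^7,\qquad v_{i+1}=\kappa\nu\eta_i .$$
Define the scalar functions
$$u_i=[r_i]_{a_i},\qquad h_i=(-H_i-q_i-d_i-r_i)_+,\qquad U_i=\begin{cases}y_i(D_i),&D_i>0,\\ u_i,&D_i=0,\end{cases}$$
$$p_1=\kappa\omega^2\big[\omega^2/5-|\zeta-\zeta_*|\big]_{\omega^2/10},\qquad p_{i+1}=\kappa\nu\,[U_i-\theta_i]_{\eta_i}.$$
Thus $0\le p_i\le v_i$. The map $\Phi$ of the chain has the components
$$\begin{aligned}
&\Phi_\zeta=\lambda(\omega)\zeta, &&\Phi_{q_i}=\mu_iq_i+p_i-h_i, &&\Phi_{d_i}=\tfrac4\tau d_i-h_i,\\
&\Phi_{r_i}=\nu u_i-h_i, &&\Phi_{y_i}=Ay_i-\kappa\nu u_ie .
\end{aligned}\tag{3.4}$$
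At the starting point $\zeta=1$ and all other unknowns vanish.

The parameters range over the following finite sets.

- The point $\zeta_*$ lies in $\frac{\omega^2}{10}(\mathbb Z+\mathrm i\mathbb Z)$, and $\frac12\le|\zeta_*|\le2$.
- The number $100H_i/(\tau v_i)$ is a positive integer. It is at most $N^5$ for $i=1$, and at most $Q^2$ for $i\ge2$.
- The delay $D_i$ is an integer in $[0,\tau]$, and $\theta_i/\eta_i$ is an integer in $[0,Q^8]$.

If $n_\tau$ is the number of chains of scale $\tau$, then
$$n_\tau\le N^{54}(\tau Q^{11})^{M-1},\qquad a_M\ge N^{-49}(\tau Q^{-12})^{M-1}. \tag{3.5}$$

Informally, the input $p_i$ drives $q_i$ toward a wall, beyond which the force $h_i$ acts. A long trial step crosses the wall, and the update throws $r_i$ far in the opposite direction. The variable $d_i$ prevents preparatory steps from disarming this mechanism. The line $y_i$ then carries the enlarged signal to the time of the next long step.

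The dependence in (3.4) runs one way: from the clock to amplifier 1, then to line 1, then to amplifier 2, and so on. Given the selections of a run, we may therefore choose the parameters in that order.

**Lemma 3.1.** *If $\kappa$ is a sufficiently small absolute constant, then every chain satisfies $\Phi(0)=0$ and*
$$\|\Phi(x)-\Phi(\hat x)\|^2\le C\langle\Phi(x)-\Phi(\hat x),x-\hat x\rangle .$$

**Proof.** The first claim follows from $H_i>0$, $\theta_i\ge0$ and $|\zeta_*|\ge\frac12$.

Let $\delta$ denote the difference of values at $x$ and $\hat x$, and put
$$\mathcal E=\omega^2|\delta\zeta|^2+\sum_i\Big(\mu_i(\delta q_i)^2+\tfrac4\tau(\delta d_i)^2+\nu(\delta u_i)^2+(\delta h_i)^2\Big)+\sum_i\langle A\delta y_i,\delta y_i\rangle .$$
We have $\delta u_i\,\delta r_i\ge(\delta u_i)^2$ and $-\delta h_i(\delta q_i+\delta d_i+\delta r_i)\ge(\delta h_i)^2$. Hence
$$\langle\delta\Phi,\delta x\rangle\ge\mathcal E-\kappa\omega^2|\delta\zeta||\delta q_1|-\kappa\nu\sum_{i<M}\big(|\delta U_i||\delta q_{i+1}|+|\delta u_i||\langle e,\delta y_i\rangle|\big).$$
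By (3.3), the subtracted terms are at most $C\kappa\mathcal E$, which is at most $\mathcal E/2$ for small $\kappa$. The numbers $\mu_i$, $\nu$ and $4/\tau$ are at most one, so (3.1) and (3.3) also give $\|\delta\Phi\|^2\le C\mathcal E$. □

Finally, put $s_\tau=(Nn_\tau)^{-1/2}$. Let $F^N$ be the direct sum of $B$ and of the maps $s_\tau\Phi(\cdot/s_\tau)$, over all $\tau\in\mathcal T$ and all chains of scale $\tau$. Multiply the starting point of each chain by $s_\tau$. Then $F^N(0)=0$ and $1\le\|x_0\|^2\le2$. By (3.1) and Lemma 3.1, $F^N/C_0$ is firmly nonexpansive for an absolute constant $C_0$.

## 4. Convergence property

The first two lemmas show that progress on Problem 1 requires a group of long steps. Put
$$\psi_k=\int_1^2\ln|P_k(\lambda(\varepsilon s))|^2\,ds,\qquad \gamma_k=\begin{cases}\varepsilon^2g_k,&\varepsilon^2w_k\le100,\\0,&\text{otherwise.}\end{cases}$$

**Lemma 4.1.** *For all $t_k,b_k\ge0$,*
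$$\psi_k\ge\tfrac12\ln(1+\varepsilon^2w_k)-600\gamma_k-4400\varepsilon^2 .$$

**Proof.** Drop the index $k$, and write $X=\varepsilon^2w$ and $\lambda=\lambda(\varepsilon s)$.

Suppose $X>100$. Since $\operatorname{Re}\lambda\le|\lambda|/2$ and $|\lambda|\ge\varepsilon$,
$$|P(\lambda)-1|^2=|\lambda|^2|b-g\lambda|^2\ge\tfrac12(\varepsilon^2b^2+\varepsilon^4g^2)\ge\tfrac12\big(X-\tfrac14\big).$$
Thus $|P(\lambda)|\ge(1+X)^{1/4}$, which suffices.

Suppose $X\le100$ and $\gamma\le1/20$. Then $5\varepsilon^2(b+g)\le\frac12$, and
$$|P(\lambda)|\ge|1-\mathrm ib\varepsilon s|-5\varepsilon^2(b+g)\ge\sqrt{1+\varepsilon^2b^2}\,\big(1-5\varepsilon^2(b+g)\big).$$
It follows that $\psi\ge\ln(1+X)-21\gamma-20\varepsilon^2b$. Moreover,
$$20\varepsilon^2b\le X/44+4400\varepsilon^2\le\tfrac12\ln(1+X)+4400\varepsilon^2 ,$$
which proves this case.

Suppose finally that $X\le100$ and $\gamma>1/20$. As a polynomial in $s$, $P(\lambda(\varepsilon s))$ is a product of at most four factors $1-s/s_*$. Such a factor has modulus at least $\frac12$ if $|s_*|\ge4$, and at least $|s-\operatorname{Re}s_*|/4$ otherwise. The integral of its log-modulus over $[1,2]$ is therefore at least $-1-\ln8$. Hence $\psi\ge-25\ge\frac12\ln101-600\gamma$. □

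**Lemma 4.2.** *There is an absolute constant $\Lambda$ with the following property. Let $m\le N$. Suppose that a run for Problem 1 satisfies $\|f_k\|\le N$ for $k\le m$, and $\|f_m\|^2\le \exp(-\Lambda)$. Then there are $\tau\in\mathcal T$ and indices $k_1<\dots<k_M<m$, with $M=M(\tau)$, such that*
$$t_{k_i}\ge\tau,\qquad g_{k_i}\ge\tau^2,\qquad \sum_{k=k_1}^{k_M}(w_k+b_k)\le Q\tau^2-3,\qquad w_k\le N^6\ \ (k\le k_M). \tag{4.1}$$

**Proof.** We first note that
$$M(\tau_j)\,j^2\sigma_j\le C_1 \tag{4.2}$$
for an absolute constant $C_1\ge1$. If $\tau_j\ge N^{1/5}$, then $M\le1601$ and $j^2\sigma_j\le144$. Otherwise $\sigma_j\le N^{-1/2}$, while $M\le L$ and $j\le2L$. Put $\Lambda=4800C_1+1$.

Let $\Psi_k=\sum_{l<k}\psi_l$. Jensen's inequality gives $\Psi_k\le\ln\|f_k\|^2$. Decreasing $m$ if necessary, we may take $m$ to be the first index with $\Psi_m\le-\Lambda$. For $k<m$ we then have $\psi_k\le\Lambda+2\ln N$, and Lemma 4.1 gives $w_k\le N^6$.

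Put $\Gamma=\sum_{k<m}\gamma_k$. Summing Lemma 4.1 yields
$$600\Gamma\ge\Lambda-1+\tfrac12\sum_{k<m}\ln(1+\varepsilon^2w_k).$$
Hence $\Gamma\ge8C_1$ and
$$\sum_{k<m}\big(\ln(1+\varepsilon^2w_k)+\varepsilon^2\big)\le1201\Gamma . \tag{4.3}$$

The indices with $\gamma_k\le1/N$ contribute at most $1\le\Gamma/2$ to $\Gamma$. Since $\sum j^{-2}<2$, there is a $j$ for which the indices with $\sigma_j<\gamma_k\le2\sigma_j$ contribute at least $\Gamma/(4j^2)$, and $\sigma_j>1/(2N)$. Take $\tau=\tau_j$. By (4.2), the number $n'$ of these indices satisfies
$$n'\ge\Gamma/(8j^2\sigma_j)\ge M .$$

Form $\lfloor n'/M\rfloor\ge n'/(2M)$ consecutive groups of $M$ such indices. The groups span disjoint intervals. By (4.3), one group $k_1<\dots<k_M$ satisfies
$$\sum_{k=k_1}^{k_M}\big(\ln(1+\varepsilon^2w_k)+\varepsilon^2\big)\le CMj^2\sigma_j .$$
The right side is bounded, by (4.2). So $\varepsilon^2w_k\le C\ln(1+\varepsilon^2w_k)$ on this interval. As $\sigma_j\varepsilon^{-2}=L^4\tau^2$, we obtain
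$$\sum_{k=k_1}^{k_M}(w_k+1)\le CMj^2L^4\tau^2\le L^8\tau^2 .$$
Thus $b_{k_i}\le L^4\tau$. Also $g_{k_i}>L^4\tau^2$, so $t_{k_i}\ge\tau$. The bound on the sum in (4.1) follows from $b_k\le w_k+1$. □

We turn to a single amplifier. Its level index is omitted in the next lemma, where subscripts denote iterations. Its inputs $p_j,\tilde p_j\in[0,v]$ do not depend on its own state or on $H$.

**Lemma 4.3.** *Let $j_0\le j_1\le j_2\le k$ and $I=T_k-T_{j_1}$. Assume the following.*

(a) *$\tilde p_j=0$ for $j<j_0$, $p_j=0$ for $j<j_2$, and $p_k=v$.*

(b) *$\sum_{j<j_1}b_j\tilde p_j\le\tau v/100$, $\ \mu(I+\tau)^2\le\tau/100$, and $\mu\sum_{j=j_0}^kw_j\le\tau/100$.*

(c) *$t_k\ge\tau$, $g_k\ge\tau^2$, $\nu b_j\le1$ for $j_2\le j\le k$, and $\sum\{b_j:\ j_2\le j<k,\ t_j<\tau\}\le\tau/100$.*

*Then there is a positive integer multiple $H$ of $\tau v/100$, with $H\le3(I+\tau)v$, for which $r_{k+1}\ge a$ and*
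$$\begin{aligned}&u_j=\tilde u_j=0&&(j<j_2),\\ &u_j\ge a\big(1-\nu(T_j-T_{k+1})\big),\qquad \tilde u_j\ge a\big(1-\nu(T_j-T_{k+1}+t_j)\big)&&(j>k).\end{aligned}\tag{4.4}$$

**Proof.** *Position of the wall.* Let $\bar q_j$ be the value that $q_j$ would have if $h$ were absent:
$$\bar q_0=0,\qquad \bar q_{j+1}=P_j(\mu)\bar q_j-b_j\tilde p_j+\mu g_jp_j .$$
By (b), $\mu(I+\tau)\le0.01$ and $\mu^2\sum_{j=j_0}^kw_j\le10^{-4}$. Hence the factors $P_j(\mu)$ with $j_0\le j\le k$ are positive, and every product of consecutive ones is at most $1.01$. Consequently,
$$\bar q_j\le0\ \ (j\le j_2),\qquad |\bar q_j|\le0.02\tau v\ \ (j\le j_1),\qquad |\bar q_j|\le2(I+\tau)v\ \ (j\le k).$$
For $j_1\le j\le k$, condition (b) gives
$$\bar q_k-\bar q_j\le\sum_{l=j}^{k-1}\big(2(\mu b_l+\mu^2g_l)(I+\tau)v+\mu g_lv\big)\le0.04\tau v .$$
Therefore $\min_{j\le k}\bar q_j\ge\bar q_k-0.06\tau v$.

Let $H$ be the least positive multiple of $\tau v/100$ such that $\bar q_j\ge-H$ for all $j\le k$. Then $H\le3(I+\tau)v$ and $\bar q_k\le-H+0.07\tau v$. Since $\mu|\bar q_k|\le0.02v$ and $t_k\ge\tau$,
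$$\bar q_k-t_k(\mu\bar q_k+v)\le-H-0.9\,t_kv . \tag{4.5}$$

*Steps before $k$.* Let $j<j_2$, and suppose the state is $(\bar q_j,0,0)$. Every trial point has the form $((1-t\mu)\bar q_j,0,0)$, and $(1-t\mu)\bar q_j\ge\bar q_j\ge-H$. Thus $h$ and $u$ vanish at the iterate and at all trial points. By induction the state is $(\bar q_j,0,0)$ for all $j\le j_2$, and the first line of (4.4) holds.

Put $\Pi_j=\sum_{l<j}b_l\tilde h_l$. We claim that, for $j_2\le j\le k$,
$$0\le q_j-\bar q_j\le1.01\Pi_j,\qquad d_j\ge0.9\Pi_j,\qquad 0\le r_j\le\Pi_j . \tag{4.6}$$
These inequalities imply $h_j=0$. As long as $h_j=0$, we have
$$\begin{aligned}q_{j+1}-\bar q_{j+1}&=P_j(\mu)(q_j-\bar q_j)+b_j\tilde h_j,\\ d_{j+1}&=P_j(4/\tau)\,d_j+b_j\tilde h_j,\\ r_{j+1}&=r_j-\nu b_j\tilde u_j+b_j\tilde h_j .\end{aligned}$$
If $t_j\ge\tau$, then $P_j(4/\tau)\ge1$. Otherwise $P_j(4/\tau)\ge1-4b_j/\tau>0$. By (c), every product of consecutive such factors is at least $0.96$. Also $0\le\tilde u_j\le r_j$ when $r_j\ge0$ and $h_j=0$. Hence (4.6) follows by induction.

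*Step $k$.* The mean of $q+d+r$ over the trial points is at most
$$\bar q_k-t_k(\mu\bar q_k+v)+(1-t_k\mu)(q_k-\bar q_k)+(1-4t_k/\tau)d_k+r_k .$$
By (4.6), the last three terms sum to at most $(1.01-2.7+1)\Pi_k\le0$. So (4.5) gives $\tilde h_k\ge0.9t_kv$, and
$$r_{k+1}\ge0.9g_kv\ge a .$$

*Later steps.* We have $\Phi_r\le\nu a$ everywhere. Thus $r_j\ge a-\nu a(T_j-T_{k+1})$ for $j>k$, and $r\ge r_j-t\nu a$ at the trial point with step $t$. Since $u\ge\min\{r,a\}$, the second line of (4.4) follows. □

For the next two lemmas, fix the selections of a run and suppose that (4.1) holds. Let $k_0\le k_1$ be the least index such that
$$\sum_{k_0\le j<k_1}b_j\le1\qquad\text{and}\qquad\sum_{k_0\le j<k_1}g_j\le1 .$$
Then
$$W:=\sum_{j=k_0}^{k_M}(w_j+b_j)\le Q\tau^2,\qquad \nu W\le\Delta/Q,\qquad \nu^2W\le Q^{-7}. \tag{4.7}$$
In particular, $\nu b_j\le Q^{-3}$ for $k_0\le j\le k_M$.

We say that amplifier $i$ *fires with onset* $j_2\in[k_0,k_i]$ if, with $k=k_i$, it satisfies $r_{k+1}\ge a_i$, the relations (4.4), and
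$$\sum\{b_j:\ j_2\le j<k_i,\ t_j<\tau\}\le i\Delta . \tag{4.8}$$
Since $M\Delta\le\tau/100$, condition (c) of Lemma 4.3 follows from (4.1), (4.7) and (4.8).

**Lemma 4.4.** *There are admissible $\zeta_*$ and $H_1$ for which amplifier 1 fires.*

**Proof.** Write $k=k_1$. Since $w_l\le N^6$,
$$\ln P_l(\lambda(\omega))=-\mathrm i\omega b_l-\omega^2\big(g_l+b_l-\tfrac12b_l^2\big)+O(\omega^3N^9).$$
Over at most $N$ steps, the moduli of these logarithms sum to $o(1)$, and the errors sum to $o(\omega^2)$. Hence, for $j\le k$, we have $\zeta_j=1+o(1)$ and
$$|\zeta_k-\zeta_j|=(1+o(1))\Big|\sum_{j\le l<k}\ln P_l(\lambda(\omega))\Big| .$$

Let $j<k_0$. If $\sum_{j\le l<k}b_l>1$, the imaginary part of the last sum has modulus at least $\omega/2$. Otherwise $\sum_{j\le l<k}g_l>1$ and each $b_l\le1$, so its real part has modulus at least $(1-o(1))\omega^2$. In both cases $|\zeta_k-\zeta_j|\ge\omega^2/2$.

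Choose an admissible $\zeta_*$ within $\omega^2/10$ of $\zeta_k$. The input of amplifier 1 then equals $v_1$ at iterate $k$, and it vanishes at all iterates before $k_0$.

Apply Lemma 4.3 with $j_0=j_1=0$ and $j_2=k_0$. Condition (b) holds because $\mu_1=N^{-24}$, $I\le N^4$ and $\sum_{j\le k} w_j\le N^7$. Condition (4.8) holds because $\Delta\ge1$. The resulting $H_1$ is admissible, since $300(I+\tau)/\tau\le N^5$. □

**Lemma 4.5.** *If $i<M$ and amplifier $i$ fires, then there are admissible $D_i$, $\theta_i$ and $H_{i+1}$ for which amplifier $i+1$ fires.*

**Proof.** Write $k=k_i$ and $k'=k_{i+1}$, and let $j_0$ be the onset of amplifier $i$. We omit the level index $i$ from $a,\eta,u,y,U,D,\theta$, and the level index $i+1$ from $p,v$. Put
$$S=T_{k'}-T_{k+1},\qquad R=Q^{3/2}\tau .$$
Steps with $t_j\ge\tau$ satisfy $b_j\le g_j/\tau$. Hence (4.7) and (4.8) give
$$T_{k+1}-T_{j_0}\le2Q\tau . \tag{4.9}$$

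We shall apply Lemma 4.3 at step $k'$, with this $j_0$ and with $I\le R$. The last two conditions in (b) then hold for $\mu=\nu$. The resulting $H_{i+1}$ is admissible, since $300(R+\tau)/\tau\le Q^2$. It remains to verify (a), the first condition in (b), and (4.8).

*Case 1: $S\le\Delta$.* Take $D=\theta=0$ and $j_1=j_2=j_0$. By (4.4), $p_j=\tilde p_j=0$ for $j<j_0$. Also $u_{k'}\ge a(1-\nu\Delta)\ge\eta$, so $p_{k'}=v$. By (4.9), $I\le R$. The sum in (4.8) increases by at most $S\le\Delta$. Thus amplifier $i+1$ fires.

*Case 2: $S>\Delta$.* Take
$$D=\lceil\nu(T_{k'}-T_{j_0})\rceil+1 ,$$
which is at most $\tau$ by (4.7).

We first compare the line with exact translation. We have $y_j=0$ for $j\le j_0$, and
$$y_{j+1}=P_j(A)y_j+\kappa\nu b_j\tilde u_je-\kappa\nu g_ju_jAe .$$
For $m\le k'$ put
$$Y_m(\xi)=\kappa\sum_{j_0\le j<m}\nu b_j\tilde u_j\;e\big(\xi-\nu(T_m-T_{j+1})\big).$$
The masses $\nu b_j$, placed at the points $\nu T_{j+1}$, total at most $2$ in every unit interval. Since $e$ is a Schwartz function, $\|Y_m\|_\infty\le Ca$.

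Taylor's formula and Bernstein's inequality give
$$\|P_j(A)y-y(\cdot-\nu b_j)\|_\infty\le4\nu^2(w_j+b_j)\|y\|_\infty\qquad(y\in\mathcal P).$$
So the errors $E_j=\|y_j-Y_j\|_\infty$ satisfy $E_{j+1}\le E_j+C\nu^2(w_j+b_j)(E_j+a)$. By (4.7),
$$\|y_m-Y_m\|_\infty\le CQ^{-7}a,\qquad\|y_m\|_\infty\le Ca\qquad(m\le k'). \tag{4.10}$$

Next we show that the output rises at a definite rate:
$$U_{k'}-U_m\ge c\nu\vartheta a\qquad\text{if } m\le k'\text{ and }\Delta\le\vartheta\le\min\{S,\ T_{k'}-T_m,\ R\}. \tag{4.11}$$
Since $\nu\vartheta\ge Q^{-6}$, by (4.10) it suffices to prove this for $Y_{k'}(D)-Y_m(D)$. All arguments of $e$ in that difference are at least $1$. By (3.2), every index $j$ contributes a nonnegative amount to it.

Let
$$J=\{j:\ k<j<k',\ \nu(T_j-T_{k+1})\le\tfrac12\}.$$
For $j\in J$, (4.4) gives $\tilde u_j\ge a(\frac12-\nu t_j)$, and (4.9) gives $D-\nu(T_{k'}-T_{j+1})\in[1,2.6]$. Note also that $\nu\vartheta\le0.4$. There are two possibilities.

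- If $\nu S\ge\frac12$, then $\sum_J\nu b_j\ge\frac12$. Hence $\sum_J\nu b_j\tilde u_j\ge a(\frac14-\nu^2W)\ge a/5$. By (3.2), each $j\in J$ contributes at least $c\nu\vartheta\cdot\nu b_j\tilde u_j$.
- If $\nu S<\frac12$, then $J$ contains all indices strictly between $k$ and $k'$. Those with $j\ge m$ satisfy $\sum b_j\ge\vartheta$, and hence $\sum b_j\tilde u_j\ge a(\vartheta/2-\nu W)\ge a\vartheta/4$. By (3.2), each of them contributes at least $c\nu b_j\tilde u_j$.

This proves (4.11).

Let $\theta$ be the largest integer multiple of $\eta$ that does not exceed $U_{k'}-\eta$. Then $p_{k'}=v$. Since $\eta=Q^{-7}a$, under the conditions of (4.11) we also have
$$\theta-U_m\ge c\nu\vartheta a . \tag{4.12}$$
Taking $m=j_0$ and $\vartheta=\Delta$ shows that $\theta>0$. By (4.10), $\theta\le Ca\le Q^8\eta$, so $\theta$ is admissible. In particular, $\tilde p_j=0$ for $j<j_0$.

Let $j_2$ be the least index with $T_{j_2}>T_{k'}-\Delta$. By (4.12), $p_j=0$ for $j<j_2$. This proves (a), and (4.8) follows from $T_{k'}-T_{j_2}<\Delta$.

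Let $j_1$ be the least index $j\ge j_0$ with $T_j\ge T_{k'}-R$. Then $j_0\le j_1\le j_2$ and $I\le R$. Suppose $j_0\le j<j_1$. By (4.9), $S\ge R/2$, so (4.12) gives $\theta-U_j\ge c\nu Ra$. By (4.10), the value of $U$ at a trial point with step $t$ is at most $U_j+Ct\nu a$. Therefore $p$ vanishes there unless $t\ge cR$. It follows that $\tilde p_j\le Cvt_j/R$, and
$$\sum_{j<j_1}b_j\tilde p_j\le CvW/R\le C\tau vQ^{-1/2}\le\tau v/100 .$$
All the conditions of Lemma 4.3 hold. □

We can now prove the main result.

**Theorem 4.6.** *There is an absolute constant $C$ such that, for every sufficiently large $N$, there exist $n\le N^C$, a firmly nonexpansive map $F:\mathbb R^n\to\mathbb R^n$ with $F(0)=0$, and a unit vector $x_0$ with the following property. Let $m\le N$. Every run of Algorithm 2.1 from $x_0$ with $\|x_k\|\le N/2$ for all $k\le m$ satisfies*
$$\|F(x_m-tF(x_m))\|\ge N^{-1/2}(\ln N)^{-651}\qquad\text{for all real }t. \tag{4.13}$$
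*In particular, (4.13) holds for every run of a projection method and every $m\le N$.*

**Proof.** Consider first a run for $F^N$ with $\|x_k\|\le N$ for $k\le m$. Suppose that its linear component satisfies $\|f_m\|^2\le\exp(-\Lambda)$. Lemma 4.2 provides $\tau$ and indices with (4.1).

By Lemmas 4.4 and 4.5, there is a chain of scale $\tau$ whose last amplifier fires under the selections of this run. That chain, scaled by $s_\tau$, is a summand of $F^N$. By Remark (iv), the bounds (3.5), and $\tau\ge Q^{70}$,
$$\|x_{k_M+1}\|^2\ge s_\tau^2a_M^2\ge N^{-153}(\tau Q^{-35})^{M-1}\ge N^{-153}\tau^{(M-1)/2}\ge N^7 .$$
This is a contradiction, because $k_M+1\le m$. Hence $\|f_m\|^2>\exp(-\Lambda)$. By (3.1), for every real $t$,
$$\|F^N(x_m-tF^N(x_m))\|\ge\|B(f_m-tBf_m)\|\ge\varepsilon\|f_m\|/\sqrt2\ge c\varepsilon .$$

Now put $\varrho=\|x_0\|\le\sqrt2$. Replace $F^N$ by $F^N(\varrho\,\cdot)/(C_0\varrho)$, and $x_0$ by $x_0/\varrho$. The new map is firmly nonexpansive, and its runs correspond to those of $F^N$ by rescaling. This gives (4.13) in a Hilbert space.

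To pass to finite dimension, replace the space of the linear block by the real span of $B^jf_0$, $0\le j\le2N+2$. Replace the space of each line by the span of $A^je$, $0\le j\le2N+2$. The resulting subspace $V$ contains, for every run and every $k\le N$, the points $x_k-tF(x_k)$ and their images under $F$.

Restrict $F$ to $V$ and compose it with the orthogonal projection onto $V$. This map is firmly nonexpansive, and it has the same runs and residuals up to iteration $N$. Finally, $n_\tau\le N^{54}\tau^{2(M-1)}\le N^C$, so $\dim V\le N^C$.

For a projection method, (2.3) gives $\|x_k\|\le1$, so the condition on the iterates holds. □

**Corollary 4.7.** *There exist a firmly nonexpansive $F:\ell^2\to\ell^2$ with $F(0)=0$ and a unit vector $x_0$ such that every bounded run of Algorithm 2.1 from $x_0$ satisfies*
$$\inf_{t\in\mathbb R}\|F(x_k-tF(x_k))\|\ge k^{-1/2}(\ln k)^{-653}\qquad(k\ge k_*).$$
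*The index $k_*$ depends only on a bound for $\sup_k\|x_k\|$. For projection methods it is an absolute constant.*

**Proof.** Let $F_j$ be the map of Theorem 4.6 for $N=2^j$, where $j$ runs over all sufficiently large integers. Choose $c$ so that the numbers $s_j=c/j$ satisfy $\sum s_j^2=1$. Take the direct sum of the maps $s_jF_j(\cdot/s_j)$, with the starting points multiplied by $s_j$.

Given $k$, choose $j$ with $k\le2^j<2k$. For large $k$ we have $\sup_l\|x_l\|/s_j\le2^{j-1}$, so Theorem 4.6 applies to the $j$th component. Its residual is at least $s_j(2k)^{-1/2}(\ln2k)^{-651}$, which exceeds the stated bound for large $k$. □

## 5. Discussion

Theorem 4.6 and (2.4) determine the dimension-free complexity of projection methods up to logarithmic factors. Consider 1-Lipschitz monotone maps with a zero at distance at most one from $x_0$. A constant steplength reaches residual $\delta$ in $O(\delta^{-2})$ iterations. Every steplength rule needs at least $c\delta^{-2}/\ln^C(1/\delta)$ iterations in the worst case. This includes spectral, randomized and exact line search rules. Since (4.13) covers the whole search line, returning a rejected trial point does not help.

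The shift $\bar r$ in (2.1) imposes $t_k\le1/\bar r$, and the experiments in [17] improve as $\bar r$ decreases. Our result shows that removing this cap cannot improve the worst-case exponent. It also shows that the gain in the exponent obtained in [14] for biaffine problems cannot extend to all nonlinear monotone equations with nonnegative steps and bounded iterates. Halpern's iteration has residual $O(1/N)$ on the very equations constructed here [11]. Storing one anchor therefore achieves what no choice of steplengths in a projection method can.

The result has several limits. The dimension grows with $N$, and the maps are neither differentiable nor gradients. The theorem does not cover negative steps, directions that use earlier iterates, or averages of iterates. The power of the logarithm and the threshold for $N$ are very large and have not been optimized. The theorem thus identifies the asymptotic worst-case exponent, and it does not conflict with the benefit of spectral steps observed on particular problems.

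## References

[1] J.M. Altschuler, P.A. Parrilo, Acceleration by stepsize hedging II: Silver stepsize schedule for smooth convex optimization, arXiv:2309.16530, 2023.

[2] J. Barzilai, J.M. Borwein, Two-point step size gradient methods, IMA J. Numer. Anal. 8 (1988) 141–148.

[3] R.P. Boas, Entire Functions, Academic Press, New York, 1954.

[4] D. Davis, D. Drusvyatskiy, L. Jiang, Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth, arXiv:2409.19791, 2024.

[5] J. Diakonikolas, Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities, in: Proc. 33rd Conference on Learning Theory, 2020.

[6] Y. Drori, M. Teboulle, Performance of first-order methods for smooth convex minimization: a novel approach, Math. Program. 145 (2014) 451–482.

[7] N. Golowich, S. Pattathil, C. Daskalakis, A. Ozdaglar, Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems, in: Proc. 33rd Conference on Learning Theory, 2020.

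[8] S. Ishikawa, Fixed points by a new iteration method, Proc. Amer. Math. Soc. 44 (1974) 147–150.

[9] G.M. Korpelevich, The extragradient method for finding saddle points and other problems, Ekonom. i Mat. Metody 12 (1976) 747–756.

[10] W. La Cruz, M. Raydan, Nonmonotone spectral methods for large-scale nonlinear systems, Optim. Methods Softw. 18 (2003) 583–599.

[11] F. Lieder, On the convergence rate of the Halpern-iteration, Optim. Lett. 15 (2021) 405–418.

[12] J. Ma, Y. Chen, A lower bound for stepsize-based acceleration of gradient descent, arXiv:2608.10418, 2026.

[13] M.V. Solodov, B.F. Svaiter, A globally convergent inexact Newton method for systems of monotone equations, in: M. Fukushima, L. Qi (Eds.), Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Kluwer, 1998, pp. 355–369.

[14] Y. Wu, W. Zheng, Y. Cai, H. Luo, Accelerating min-max optimization via power-law stepsizes, arXiv:2606.01764, 2026.

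[15] T. Yoon, S. Choudhury, E. Greenberg, N. Loizou, Polyak-type extragradient methods for monotone root-finding problems, arXiv:2609.26581, 2026.

[16] T. Yoon, E.K. Ryu, Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm, in: Proc. 38th International Conference on Machine Learning, 2021.

[17] L. Zhang, W. Zhou, Spectral gradient projection method for solving nonlinear monotone equations, J. Comput. Appl. Math. 196 (2006) 478–484.

[18] Adaptive gradient descent breaks the silver rate, preprint, arXiv:2612.38130, 2026.
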